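# How Large a Test Batch Can Occupancy-based Risk Control Certify?

Claude

*Autonomous unpublished manuscript*

## Abstract

Occupancy-based Quantile Risk Control (OQRC) uses $n$ calibration losses to bound the quantile risk of $m$ test losses. Its analysis treats the occupancy counts as independent of the calibration losses, which they are not. We determine the batch sizes at which this dependence matters: OQRC attains its nominal coverage asymptotically, uniformly over risk measures and loss distributions, if and only if $m=o(n/\sqrt{\log n})$. The key step is an inequality showing that one random tie changes the mean of a $[0,1]$-valued monotone function of $m$ observations by $O(\sqrt{\log m}/m)$. It gives an explicit finite-sample guarantee that survives parameter tuning. Above the threshold, the worst-case coverage of a single coherent risk measure tends to zero. The same threshold governs the $m$-out-of-$n$ bootstrap for monotone statistics, improving on the classical condition $m=o(\sqrt n)$.

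## 1 Introduction

A deployed model is often judged by its losses on a batch of future cases. Quantile risk control [2] covers a wide range of criteria, including value-at-risk and conditional value-at-risk. Shi, Xi, Jing and Wei [1] proposed OQRC for this task. It allocates $m$ test losses at random to the bins formed by $n$ calibration losses, rounds them up, and reports a quantile of the resulting risk. In their experiments it is much less conservative than earlier bounds.

Coverage $1-\delta$ is claimed in [1] for all $m$ and $n$. The proof ranks the possible occupancy vectors using the calibration losses, and then treats the rank of the true vector as uniform. However, that vector is uniform only marginally, and not conditionally on the calibration losses. The bound is nevertheless valid for $m=1$, where it is split conformal prediction. This raises a question: *how large a test batch can $n$ calibration points certify?*

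In this work, we show that the answer is governed by
$$\kappa=\frac mn\sqrt{\log n}.$$
The worst-case coverage tends to $1-\delta$ if $\kappa\to0$ and to zero if $\kappa\to\infty$. It stays strictly between these values if $\kappa$ has a finite positive limit. Our starting point is that the simulated batch is an i.i.d. sample with about $m^2/n$ ties. A general statistic can detect a single tie, so comparisons in total variation stop at $m\approx\sqrt n$. We prove that a monotone statistic needs on the order of $m/\sqrt{\log m}$ ties.

Our contributions are as follows:

- We prove an inequality of optimal order for the effect of ties on monotone functions. It yields a computable level correction under which OQRC is valid in finite samples, including after tuning.
- We prove a matching lower bound with one fixed coherent risk measure. In particular, the unrestricted coverage claim of [1] is false.
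- We show that the $m$-out-of-$n$ bootstrap is uniformly consistent for monotone statistics exactly when $m=o(n/\sqrt{\log n})$.

## 2 Preliminaries

**Problem Setup.** The calibration losses $X_{1:n}$ and test losses $X^{\rm test}_{1:m}$ are i.i.d. in $[L,U]$, with atoms allowed. A *batch risk* is a symmetric Borel function $h$ of $m$ losses that is nondecreasing in each argument. We write $R_{\rm test}=h(X^{\rm test})$. The main examples are the quantile risks
$$h_\psi(y)=\sum_{j=1}^m y_{(j)}\int_{(j-1)/m}^{j/m}\psi(p)\,dp,\qquad \psi\ge0,\quad \int_0^1\psi=1 .$$
These are coherent when $\psi$ is nondecreasing.

Throughout, $r=m/n$ and $H_m=\sum_{j\le m}1/j$. We write $\Phi$ for the standard normal CDF and $\mathcal I=\Phi'\circ\Phi^{-1}$, a concave function with $\mathcal I(0)=\mathcal I(1)=0$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A subscript $\delta$ indicates dependence on $\delta\in(0,1)$.

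**Occupancy-based Quantile Risk Control.** Put $X_{(n+1)}=U$. Independently of the data, draw $(x_0,\dots,x_n)$ uniformly from the nonnegative integer vectors with sum $m$. The *resample* $X^*$ contains $x_i$ copies of $X_{(i+1)}$, and $R^*=h(X^*)$ is the upper risk functional of [1]. Let $\mathbb P_*$ denote probability given the calibration data. The OQRC bound is $R^+=\min\{t:\mathbb P_*(R^*\le t)\ge1-\delta\}$, so
$$t>R^+\iff \mathbb P_*(R^*\ge t)\le\delta. \tag{1}$$

For tuning, the observations are i.i.d. loss curves $X_i(\lambda)$, nonincreasing on a finite set $\Lambda\subset\mathbb R$. OQRC selects the smallest $\lambda^*$ with $R^+(\lambda^*)\le\alpha$, and abstains if there is none. The event $\{R_{\rm test}(\lambda^*)>\alpha\}$ requires that it does not abstain.

## 3 Method

We compare the test batch with the unconditional law of the resample, adding ties one at a time. We then account for the fluctuation of $\mathbb P_*$ around that law. All proofs are in Appendix A.

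### 3.1 Comparing Batches by Closing Gaps

Let $\Sigma_s=\{0\le u_1\le\dots\le u_s\le1\}$, ordered coordinatewise, and set $u_0=0$ and $u_{s+1}=1$. Let $P_s$ be the uniform law on $\Sigma_s$, and $P_{s,j}$ the uniform law on the facet $u_{j-1}=u_j$. The mixture $\partial_s=\frac1{s+1}\sum_{j=1}^{s+1}P_{s,j}$ describes a sorted sample with one random gap closed. Define
$$\gamma_s=2+\sqrt{H_s/2}.$$

**Theorem 3.1.** *For every $s\ge1$ and every nondecreasing Borel $f:\Sigma_s\to[0,1]$,*
$$(s+1)\,|\partial_sf-P_sf|\le\gamma_s .$$
*For $s\ge2$, the left side is also at most $\sqrt{2\log s}\,\big(\mathcal I(P_sf)+\omega_s\big)$, where $\omega_s\to0$ does not depend on $f$.*

Every face of $\Sigma_m$ is again an ordered simplex, so this inequality can be iterated.

**Theorem 3.2.** *For all $m,n\ge1$ and every batch risk $f$ with values in $[0,1]$,*
$$|\mathbb Ef(X^*)-\mathbb Ef(X^{\rm test})|\le(\gamma_m+1)\,\frac mn .$$

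### 3.2 A Finite-Sample Guarantee for OQRC

For $m\le n$, define
$$\varepsilon_{m,n}=\frac mn\Big(\sqrt{H_m/2}+2\log\frac nm+5\Big).$$

**Theorem 3.3.** *For $m\le n$, every batch risk and every loss distribution,*
$$\mathbb P(R_{\rm test}>R^+)\le\delta+\varepsilon_{m,n},\qquad \mathbb P(R_{\rm test}\ge R^+)\ge\delta-\varepsilon_{m,n}.$$
*Moreover, for every $\alpha$ and $\Lambda$,*
$$\mathbb P\big(R_{\rm test}(\lambda^*)>\alpha\big)\le\delta+\varepsilon_{m,n}.$$

If $\varepsilon_{m,n}<\delta$, running OQRC at level $\delta-\varepsilon_{m,n}$ therefore controls the risk with probability at least $1-\delta$. The correction does not depend on the number of candidates. The second inequality shows that the bound is tight in probability, without a density assumption.

### 3.3 The Sharp Threshold

**A hard instance.** Consider the nondecreasing weight
$$\psi_0(p)=2^j/3\quad\text{for }4^{-j}<1-p\le4^{1-j},\qquad j\ge1 .$$
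With $V$ uniform on $[0,1]$ and $U=1$, let the loss be
$$X=\frac1k\sum_{j=1}^k\mathbf 1\{V\le4^{-j}\},\qquad k=\lfloor\tfrac1{10}\log_2n\rfloor. \tag{2}$$
The risk has a concave kink at each of the $k$ tail probabilities. Ties increase the variance of the tail counts, which lowers the resampled risk at every kink. These biases add up linearly in $k$, while the fluctuations grow as $\sqrt k$.

**Theorem 3.4.** *Take $h=h_{\psi_0}$, the loss (2), and $m\ge n^{9/10}$.*

*(a) For $n\ge C$,*
$$\mathbb P(R_{\rm test}\le R^+)\le\frac C\delta\exp\big(-c\min(r,1)^2\log n\big).$$

*(b) For $n\ge C_\delta$ and $m\le n/2$,*
$$\mathbb P(R_{\rm test}>R^+)\ge\delta+c_\delta\min(\kappa,1)-2r\log(e/r)-Cn^{-c}.$$

*There is also a tuning problem whose failure event is exactly $\{R_{\rm test}>R^+\}$.*

**Worst-case miscoverage.** Let $\mathrm{Err}(m,n)$ be the supremum of $\mathbb P(R_{\rm test}>R^+)$ over quantile risks and bounded loss distributions.

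**Theorem 3.5.** *Fix $\delta$, let $n\to\infty$, and let $m=m_n\ge1$ be arbitrary.*

1. *If $\kappa\to0$, then $\mathrm{Err}\to\delta$.*
2. *If $\kappa\to\kappa_0\in(0,\infty)$, then*
$$\delta<\liminf\mathrm{Err}\le\limsup\mathrm{Err}\le\Phi\big(\Phi^{-1}(\delta)+\sqrt2\,\kappa_0\big)<1 .$$
3. *If $\kappa\to\infty$, then $\mathrm{Err}\to1$.*

*Furthermore, for $n\ge C_\delta$ and $m\ge ne^{-c_\delta\sqrt{\log n}}$,*
$$c_\delta\min(\kappa,1)\le\mathrm{Err}(m,n)-\delta\le C\min(\kappa,1).$$
*The same statements hold for the supremum over all batch risks, and for the failure probability after tuning.*

## 4 Discussion

**The $m$-out-of-$n$ bootstrap.** The threshold also applies when $X^*$ consists of $m$ draws with replacement from $X_{1:n}$.

**Theorem 4.1.** *For either the OQRC resample or the with-replacement resample, as $n\to\infty$,*
$$\sup\ \mathbb E\sup_t\big|\mathbb P_*(h(X^*)\le t)-\mathbb P(h(X^{\rm test})\le t)\big|\to0\iff m=o\big(n/\sqrt{\log n}\big).$$
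*The outer supremum is over all batch risks $h$ and loss distributions.*

**Relation to the original guarantee.** Theorem 3.4 contradicts Theorem 3.5 of [1], and also Theorem 3.2 of [1] in the test-risk form used in its proof. For $m\ge n$, the coverage can be as small as $Cn^{-c}/\delta$. Shrinking $\delta$ by a subpolynomial factor cannot repair this.

The atoms in (2) are inessential. In this example $R_{\rm test}-R^+$ takes finitely many values, and both terms are 1-Lipschitz in the losses for the supremum norm. A sufficiently small continuous perturbation of the losses therefore preserves every failure.

## 5 Related Work

**Distribution-free batch inference.** The uniform occupancy law appears in Gazin, Blanchard and Roquain [3]. Lee, Tchetgen Tchetgen and Dobriban [4] obtain valid bounds for monotone batch functions by ordering the occupancy vectors independently of the calibration losses. We quantify the cost of ordering them with those losses.

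**Dirichlet and Pólya bounds.** The OQRC resample is Lo's finite-population Bayesian bootstrap [5] with an extra observation at $U$. For the mean and $m\to\infty$, it gives Gaffke's bound, whose validity was proved by Vlassis and Thomas [6]. Rodríguez [7] notes the dependence between discrete spacings and sampled values. He shows that the discrete test for a finite-population mean can exceed its level by $1/\binom N2$ when two of $N$ units are sampled, and he gives a corrected test. These results concern the mean and do not give a batch-size threshold.

**Resampling fewer than $n$ observations.** Subsampling without replacement works under $m=o(n)$ [8]. Sampling with replacement inherits this when $m^2/n\to0$, because ties are then absent. Bickel, Götze and van Zwet [9] allow larger $m$ under additional hypotheses on the effect of ties. Theorem 4.1 finds the exact range in which monotonicity alone suffices. Our proof uses the classical description of the convex minorant of a random walk, surveyed in [10]. Groeneboom and Pyke [11] used this description to prove normal limits for sums over its faces, as we do in Step 4 of Appendix A.1.

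## 6 Conclusion

OQRC can certify test batches of size $o(n/\sqrt{\log n})$ for every quantile risk, and this range cannot be enlarged. Within it, a vanishing level correction gives finite-sample control after tuning.

**Limitation.** Our results are theoretical and concern the exact quantile $R^+$. The lower bound is a worst-case statement with small constants, so it does not predict failure on the benchmarks of [1]. Particular risk measures may allow larger batches. We do not identify the exact limiting coverage in case 2 of Theorem 3.5.

## References

[1] Z. Shi, H. Xi, B. Jing, H. Wei. Occupancy-based quantile risk control. arXiv:2609.03104, 2026.

[2] J. Snell, T. Zollo, Z. Deng, T. Pitassi, R. Zemel. Quantile risk control: a flexible framework for bounding the probability of high-loss predictions. ICLR, 2023.

[3] U. Gazin, G. Blanchard, E. Roquain. Transductive conformal inference with adaptive scores. AISTATS, 2024.

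[4] Y. Lee, E. Tchetgen Tchetgen, E. Dobriban. Batch predictive inference. arXiv:2409.13990.

[5] A. Y. Lo. A Bayesian bootstrap for a finite population. *Ann. Statist.* 16, 1988.

[6] N. Vlassis, P. S. Thomas. An exact distribution-free test for means of nonnegative random variables. Preprint, 2026.

[7] C. E. Rodríguez. Nonasymptotic confidence intervals for finite population means using spacings. arXiv:2612.27913, 2026.

[8] D. Politis, J. Romano. Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.* 22, 1994.

[9] P. Bickel, F. Götze, W. van Zwet. Resampling fewer than $n$ observations: gains, losses, and remedies for losses. *Statist. Sinica* 7, 1997.

[10] J. Abramson, J. Pitman, N. Ross, G. Uribe Bravo. Convex minorants of random walks and Lévy processes. arXiv:1102.0818, 2011.

[11] P. Groeneboom, R. Pyke. Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. *Ann. Probab.* 11, 1983.

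[12] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 1948.

[13] J. Komlós, P. Major, G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32, 1975.

[14] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 1975.

## A Proofs

### A.1 Proof of Theorem 3.1

Let $M=s+1$, and let $\bar u=(j/M)_{j\le s}$ be the centroid of $\Sigma_s$.

**Step 1: A map that dominates contraction toward the centroid.** For almost every $u$, the greatest convex minorant of $j\mapsto u_j$, $0\le j\le M$, divides the $M$ gaps into consecutive blocks. Let block $i\le b$ have $k_i$ gaps of total length $\ell_i$. The blocks are characterized by two conditions:

- $\ell_1/k_1<\dots<\ell_b/k_b$;
- for $0<j<k_i$, the first $j$ gaps of block $i$ sum to more than $j\ell_i/k_i$.

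Call the set of $u$ with positive gaps and given $(k_1,\dots,k_b)$ a *cell*.

For $0<\epsilon<1$, let $T_\epsilon$ rescale the gaps of each block $i$ proportionally to the total length $\ell_i'=(1-\epsilon)\ell_i+\epsilon k_i/M$. Both conditions are preserved, so $T_\epsilon$ maps each cell injectively into itself.

Use the block lengths and the within-block proportions as coordinates. The volume element is then proportional to $\prod_i\ell_i^{k_i-1}$, so the Jacobian of $T_\epsilon$ is
$$(1-\epsilon)^{b-1}\prod_i\Big(\frac{\ell_i'}{\ell_i}\Big)^{k_i-1}\ge(1-\epsilon)^s(1+\epsilon W),\qquad W=\sum_i\frac{k_i(k_i-1)}{M\ell_i}.$$
Also, $T_\epsilon u=(1-\epsilon)u+\epsilon w$, where $w$ is obtained by rescaling block $i$ to length $k_i/M$. The second condition gives $w\ge\bar u$. Hence $T_\epsilon u\ge u^\epsilon:=(1-\epsilon)u+\epsilon\bar u$.

**Step 2: Comparing the boundary with the interior.** Let $f\ge0$ be continuous and nondecreasing. Changing variables on each cell gives
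$$P_sf-(1-\epsilon)^sP_s[f(u^\epsilon)]\ge\epsilon(1-\epsilon)^sP_s[f(u^\epsilon)W].$$
The left side is the integral of $f$ outside the contracted simplex. The $M$ cones from $\bar u$ over the facets have equal volume, so this integral equals
$$\int_{1-\epsilon}^1s\theta^{s-1}\,\partial_s\big[f(\bar u+\theta(u-\bar u))\big]\,d\theta .$$
Divide by $\epsilon$, let $\epsilon\downarrow0$, and apply Fatou's lemma:
$$s\,\partial_sf\ge P_s[fW]. \tag{3}$$

Taking $f=1$ shows that $W\,dP_s$ is a finite measure. Now let $A$ be a Borel up-set and $K\subset A$ a nonempty compact set. As $q\to\infty$, the continuous nondecreasing functions $\big(1-q\min_{y\in K}\max_j(y_j-u_j)_+\big)_+$ decrease to the indicator of a set between $K$ and $A$. Thus $s\,\partial_s(A)\ge P_s[\mathbf 1_KW]$. Inner regularity and integration over level sets extend (3) to every nondecreasing Borel $f\ge0$.

**Step 3: Bounding the error.** Generate the gaps by dividing $M$ independent standard exponentials by their sum $G$. Then $G$ is independent of $u$. Put $G_i=G\ell_i$.

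By [10, Theorems 1 and 2], the unordered collection $\{(k_i,G_i)\}$ has the following law. The $k_i$ are the cycle lengths of a uniform permutation of $M$ elements. Given these, the $G_i$ are independent $\mathrm{Gamma}(k_i,1)$ variables. In particular, the expected number of blocks of size $k\le M$ is $1/k$.

Define
$$\zeta_i=\frac{k_i(k_i-1)}{G_i}+G_i-2k_i,\qquad S=\sum_i\zeta_i=\frac{MW}{G}+G-2M .$$
Since $\mathbb EG=M$ and $\mathbb EG^{-1}=1/s$, we have $\mathbb E[S\mid u]=M(W/s-1)$. For $0\le f\le1$, inequality (3) becomes
$$M(\partial_sf-P_sf)\ge\mathbb E[f(u)S]\ge-\mathbb ES_- . \tag{4}$$

For a block of size 1, $\mathbb E\zeta_-=1+e^{-2}<1.2$. For size 2, $\zeta\ge2\sqrt2-4>-1.2$. These blocks contribute less than $1.2+0.6<2$ to $\mathbb ES_-$.

For size $k\ge3$, the Gamma moments give $\mathbb E\zeta=0$ and
$$\operatorname{Var}\zeta=\frac{k^2}{k-2}+k-2k=\frac{2k}{k-2}.$$
The sum over these blocks is therefore centered, with second moment $\sum_{k=3}^M2/(k-2)\le2H_s$. Its negative part has mean at most $\frac12\sqrt{2H_s}$. Hence $\mathbb ES_-\le\gamma_s$. Applying the result to $1-f(1-u_s,\dots,1-u_1)$ gives the opposite inequality.

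**Step 4: The Gaussian refinement.** Blocks of size at most 6 contribute $O(1)$ to $S$ in $L^1$. For $k\ge7$, write $\zeta_i=((G_i-k)^2-k)/G_i$. The numerator has sixth moment $O(k^6)$ and $\mathbb EG_i^{-6}=O(k^{-6})$, so $\mathbb E|\zeta_i|^3\le C$ by Cauchy–Schwarz.

Given the block sizes, the sum over these larger blocks has variance $2b+O_p(1)$. The number of cycles $b$ has mean $H_M$ and variance at most $H_M$, so $b/\log s\to1$ in probability. Lyapunov's theorem, applied conditionally, gives $S/\sqrt{2\log s}\Rightarrow N(0,1)$. The $L^1$ and second-moment bounds above give uniform integrability. Thus the 1-Wasserstein distance $\omega_s$ between these laws tends to zero.

For $f\in[0,1]$ and real $y,z$, we have $fy\ge fz-(z-y)_+$. Take $y=S/\sqrt{2\log s}$ and $z=\Phi^{-1}(P_sf)$, passing to a limit if $P_sf\in\{0,1\}$. This gives
$$\mathbb E[fS]\ge-\sqrt{2\log s}\,\big(\mathcal I(P_sf)+\omega_s\big).$$
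Inequality (4) and the same reflection complete the proof. ∎

### A.2 Proof of Theorem 3.2

Compose $f$ with the quantile function of the loss, defined to be $L$ at 0 and $U$ at 1. We may then assume that the losses are uniform, with $X_{(0)}=0$ and $X_{(n+1)}=1$.

**Step 1: Symmetrizing the gaps.** Let $M=m+1$. Draw $(e_1,\dots,e_M)$ uniformly from the nonnegative integer vectors with sum $n+1$, and put $Y_j=X_{(e_1+\dots+e_j)}$ for $j\le m$. Given $e_1\ge1$, the indices form a uniform nondecreasing sequence in $\{1,\dots,n+1\}$, so $Y$ has the law of the sorted resample. Therefore
$$|\mathbb Ef(Y)-\mathbb Ef(X^*)|\le\mathbb P(e_1=0)=\frac m{m+n+1}\le r. \tag{5}$$

**Step 2: Closing one gap at a time.** Let $A=\{j:e_j=0\}$ and $Z=|A|$. Given $Z$, the set $A$ is uniform. Given $A$, the distinct partial sums in $\{1,\dots,n\}$ form a uniform subset of size $m-Z$. The corresponding calibration values are distributed as a sorted i.i.d. sample. Hence $Y$ is uniform on the face of $\Sigma_m$ whose closed gaps are those in $A$.

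Let $p_z$ be the mean of $f$ on a uniformly chosen face with $z$ closed gaps. Then $\mathbb Ef(Y)=\mathbb Ep_Z$ and $\mathbb Ef(X^{\rm test})=p_0$. Deleting repeated and fixed coordinates identifies each such face with $\Sigma_{m-z}$, preserving the order. Theorem 3.1 gives
$$|p_{z+1}-p_z|\le\frac{\gamma_m}{M-z},\qquad\text{so}\qquad|\mathbb Ep_Z-p_0|\le\gamma_m\,\mathbb E[H_M-H_{M-Z}].$$

**Step 3: Counting the closed gaps.** Stars and bars gives the hypergeometric law
$$\mathbb P(Z=z)=\binom Mz\binom n{m-z}\Big/\binom{M+n}m .$$
Differentiate Vandermonde's identity $\sum_z\binom{M+x}z\binom n{m-z}=\binom{M+n+x}m$ at $x=0$. The result is
$$\mathbb E[H_M-H_{M-Z}]=H_{M+n}-H_{n+1}\le r .$$
Together with (5), this proves the theorem. ∎

### A.3 Proof of Theorem 3.3

If $m>n/2$, then $\varepsilon_{m,n}>1$, so assume $m\le n/2$. Let $T$ be any real symmetric statistic of a batch of losses or loss curves. Write $T^*$ for its value on the resample and $T^+$ for its $(1-\delta)$-quantile under $\mathbb P_*$.

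**Step 1: A U-statistic representation.** The occupancy counts are exchangeable, so we may attach them to the unsorted observations. For loss curves, the extra observation is the constant curve $U$.

The resample can be generated in two stages. First choose a uniform $m$-subset $J$ of the calibration set. Then independently draw the number of copies of $U$ and the list of other positive multiplicities, and assign the latter to distinct random members of $J$.

Let $\mu_J$ be the resulting law of $T$ given the observations in $J$. The conditional law $\hat\mu$ of $T^*$ is the average of the $\mu_J$. The variance of a U-statistic of order $m$ is at most $m/n$ times that of its kernel [12]. Hence, for every Borel set $D$,
$$\operatorname{Var}\hat\mu(D)\le r/4. \tag{6}$$
This argument also applies to sampling with replacement.

**Step 2: Concentration in a pooled sample.** Add $m$ fresh observations, indexed by $I$, and draw $T'\sim\mu_I$. Then $T'$ is independent of the calibration data and has the unconditional law of $T^*$.

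Condition on the $n+m$ observations, listed in random order, so that $I$ is a uniform $m$-subset. The conditional law $\mu$ of $T'$ is the average of $\mu_J$ over all $m$-subsets. The law $\hat\mu$ is the average over those disjoint from $I$.

Fix $D$ and put $\phi(J)=\mu_J(D)$. Remove the members of $I$ in random order, tracking the average of $\phi$ over subsets of the remaining points. Suppose $N\ge n+1$ points remain. Let $J$ be a uniform $m$-subset of them, and let $a_i=\mathbb E[\phi\mid i\in J]-\mathbb E\phi$. Removing point $i$ changes the average by $-ma_i/(N-m)$. Since $\sum_ia_i=0$, the averages form a martingale.

Let $v=N^{-1}\sum_ia_i^2$. By Cauchy–Schwarz and the variance formula for sampling without replacement,
$$v=\mathbb E\Big[(\phi-\mathbb E\phi)\,\frac1m\sum_{i\in J}a_i\Big]\le\frac12\sqrt{v/m}.$$
Thus $v\le1/(4m)$. After division by $2r$, each increment is bounded by 1 and has conditional variance at most $1/(4m)$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
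$$\mathbb P\big(\hat\mu(D)\le\mu(D)-x\big)\le e^{1/4-x/(2r)} .$$
Choose $x=2r\big(\log\frac1{2r}+\frac14\big)$. The right side is then $2r$, and $x+2r\le\eta:=2r\log(e/r)$.

**Step 3: Coverage of $T'$.** We claim that
$$\mathbb P(T'>T^+)\le\delta+\eta,\qquad\mathbb P(T'\ge T^+)\ge\delta-\eta. \tag{7}$$
We keep the conditioning of Step 2.

For the first bound, we may assume $\delta+x<1$. Let $t$ be the $(1-\delta-x)$-quantile of $\mu$. If $T'>T^+$, then $T'>t$ or $t>T^+$. The first event has probability at most $\delta+x$. By (1), the second implies $\hat\mu[t,\infty)\le\delta\le\mu[t,\infty)-x$, which has probability at most $2r$.

For the second bound, we may assume $x<\delta$. Let $t$ be the $(1-\delta+x)$-quantile of $\mu$. Then $T'\ge t$ with probability at least $\delta-x$. The event $T^+>t$ implies $\hat\mu(-\infty,t]<1-\delta\le\mu(-\infty,t]-x$, which again has probability at most $2r$. This proves (7).

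**Step 4: Passing to the test batch.** Take $T=h$. Apply Theorem 3.2 to $\mathbf 1\{h>t\}$ and $\mathbf 1\{h\ge t\}$, and integrate over $t=T^+$ using independence. Replacing $T'$ by $T(X^{\rm test})$ in (7) then costs at most $(\gamma_m+1)r$. Since $\eta+(\gamma_m+1)r=\varepsilon_{m,n}$, the first two claims follow.

For tuning, write $\Lambda=\{\lambda_1<\lambda_2<\cdots\}$, and let $T$ count the candidates whose batch risk exceeds $\alpha$. By monotonicity of the curves, $\{T\ge j\}=\{h(X(\lambda_j))>\alpha\}$. Theorem 3.2 therefore applies to every tail event of $T$. Moreover, $R^+(\lambda_j)\le\alpha$ exactly when $j>T^+$. A failure at $\lambda^*=\lambda_j$ thus implies $T(X^{\rm test})\ge j>T^+$, and the same argument applies. ∎

### A.4 Proof of Theorem 3.4

Steps 1–3 cover both resampling schemes, for later use. Put $t_j=4^{-j}$ and $\nu=\min(m,n)$, and take $n$ large.

**Step 1: The form of the risk.** Let $A_j$ be the fraction of a batch with loss at least $j/k$. Then $h=k^{-1}\sum_{j\le k}g(A_j)$, where $g(y)=\int_{1-y}^1\psi_0$. The slope of $g$ is $2^{j+1}/3$ just below $t_j$ and $2^j/3$ just above it. Whenever every $A_j$ lies in $[t_j/4,4t_j]$,
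$$T:=3kh-3\sum_{j\le k}g(t_j)=\sum_{j\le k}\chi\big(2^j(A_j-t_j)\big),\qquad\chi(y)=\min(y,2y). \tag{8}$$

**Step 2: Gaussian approximation.** Let $F,F',F''$ be the empirical CDFs of independent uniform samples of sizes $n,n,m$. The vector $(A_j)$ has the following representations in law:

- for the test batch, $A_j=F''(t_j)$;
- for sampling with replacement, $A_j=F''(F(t_j))$;
- for OQRC, $A_j=F''(w_j)$, where $w_j$ is order statistic number $nF(t_j)+1$ of the second sample, with number $n+1$ defined as 1.

The last representation holds because the third sample occupies the $n+1$ spacings of the second according to the uniform occupancy law.

By [13], the empirical CDF $F_N$ of $N$ uniforms can be coupled with a Brownian bridge $B$ so that
$$\mathbb P\Big(\sup_t|N(F_N(t)-t)-\sqrt NB(t)|>C\log N+x\Big)\le Ce^{-cx}.$$
Apply this with $x=C\log n$ to obtain independent bridges $B,B',B''$. With probability at least $1-C/n$, each also satisfies the standard modulus bound $|B(t)-B(t')|\le C\sqrt{(|t-t'|+1/n)\log n}$ for all $t,t'$.

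Since $|F'(w_j)-F(t_j)|\le1/n$, we first get $|w_j-t_j|\le C\sqrt{\log n/n}$. The modulus bound then gives
$$w_j=t_j+\frac{B(t_j)-B'(t_j)}{\sqrt n}+O(n^{-3/4}\log n).$$
Substitute $t_j$, $F(t_j)$ or $w_j$ into $F''$ and use the modulus bound again. In each case there is a bridge $\tilde B$ such that, with probability at least $1-C/n$,
$$\max_j|A_j-t_j-\tau\tilde B(t_j)|\le C\nu^{-3/4}\log n .$$
For the test batch, $\tau=\sigma:=m^{-1/2}$. For the resample, $\tau=\sigma_*$, where $\sigma_*^2=1/m+2/n$ for OQRC and $\sigma_*^2=1/m+1/n$ for sampling with replacement.

On this event $\max_j|A_j-t_j|\le C\nu^{-1/2}\log n$, while $t_k\ge n^{-1/5}$. Thus (8) applies, and
$$|T-\tau Y|\le\beta:=Ck2^k\nu^{-3/4}\log n,\qquad Y=\sum_{j\le k}\chi\big(2^j\tilde B(t_j)\big).$$
We have $\sigma_*-\sigma\ge c\nu^{-1/2}\min(r,1)$, $2^k\le n^{1/10}$ and $m\ge n^{9/10}$. Consequently,
$$\frac{\beta}{k(\sigma_*-\sigma)}\le Cn^{-1/40}\log n\to0. \tag{9}$$

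**Step 3: Separating the two laws.** The variables $2^j\tilde B(t_j)$ have covariances $2^{-|i-j|}-2^{-i-j}$, so their covariance matrix has norm at most 3. Hence $Y$ is a $\sqrt{12k}$-Lipschitz function of a standard Gaussian vector. Also,
$$\mathbb EY=-\sum_{j\le k}\sqrt{(1-t_j)/(2\pi)}\le-k/3 .$$
Gaussian concentration gives $\mathbb P(Y>-k/6)\le e^{-k/864}$.

Put $D=(\sigma_*-\sigma)k/6$. On $\{Y\le-k/6\}$ we have $\sigma Y\ge\sigma_*Y+D$. With $e_n=Cn^{-c}$, it follows that for all $t$,
$$\mathbb P(T^*\ge t)\le\mathbb P(\sigma Y\ge t+D-\beta)+e_n,\qquad\mathbb P(T^{\rm test}>t)\ge\mathbb P(\sigma Y\ge t+2\beta)-e_n .$$
By (9), the two thresholds differ by at least $D/2$. Gaussian isoperimetry [14] gives, for $x\ge0$,
$$\mathbb P(Y\ge y-x)\ge\Phi\big(\Phi^{-1}(\mathbb P(Y\ge y))+x/\sqrt{12k}\big).$$
Take $x=D/(2\sigma)$ and return to the scale of $h$. Writing $q(t)=\mathbb P(R^*\ge t)$, we obtain
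$$\mathbb P(R_{\rm test}>t)\ge\Psi(q(t)-e_n)-e_n\quad\text{for all }t. \tag{10}$$
Here $\Psi(y)=\Phi(\Phi^{-1}(y)+a)$ with $a=c\min(r,1)\sqrt{\log n}$, and $\Psi(y)=0$ for $y\le0$.

**Step 4: From separation to miscoverage.** For $y>0$,
$$\mathbb P(q(R^+)<y)\le y/\delta. \tag{11}$$
To see this, let $t$ be the smallest of the finitely many values of $h$ with $q(t)<y$. If there is none, the event is empty. Otherwise it implies $R^+\ge t$, so $\mathbb P_*(R^*\ge t)>\delta$ by (1). Markov's inequality gives (11).

For (a), take $y=\Phi(-a/2)+e_n$. On $\{q(R^+)\ge y\}$, inequality (10) bounds the conditional coverage by $y$. The coverage is therefore at most $2y/\delta$, which gives (a).

For (b), let $y_0=\delta(1-\delta)/4$, and take $n$ large enough that $e_n\le y_0$. The normal hazard rate is increasing, so $1-\Psi(y)\le e^{-c_\delta a}(1-y)$ for $y\ge y_0$. With $\theta=1-e^{-c_\delta a}$, this gives
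$$\Psi(y)\ge(1-\theta)y+\theta\,\mathbf 1\{y\ge y_0\}\qquad(y\le1).$$
By (7), $\mathbb Eq(R^+)\ge\delta-\eta$. By (11), $q(R^+)\ge2y_0$ with probability at least $(1+\delta)/2$. Averaging (10) over $t=R^+$ yields
$$\mathbb P(R_{\rm test}>R^+)\ge\delta+\theta(1-\delta)/2-\eta-2e_n,$$
which gives (b).

**Step 5: The tuning problem.** Set $X(\lambda)=1-\lambda(1-X)$ and $\alpha=0$. Let $\Lambda$ consist of the numbers $1/(1-v)$, where $v<1$ ranges over the values of $h$. The map $y\mapsto1-\lambda(1-y)$ fixes $U=1$ and commutes with $h_\psi$. Thus the candidate indexed by $v$ is certified exactly when $R^+\le v$, and is unsafe exactly when $R_{\rm test}>v$. OQRC selects $v=R^+$, or abstains if $R^+=1$. Its failure event is $\{R_{\rm test}>R^+\}$. ∎

### A.5 Proof of Theorem 3.5

**Step 1: Consequences of the finite-sample bounds.** If $\kappa\to0$, then $\varepsilon_{m,n}\to0$, so $\limsup\mathrm{Err}\le\delta$ by Theorem 3.3. For the reverse inequality, apply its second bound to the mean of uniform losses, where $R_{\rm test}$ has no atoms. The construction in Step 5 of A.4, with $v$ on increasingly fine grids, transfers this lower bound to tuning.

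Case 3 follows from Theorem 3.4(a), and the lower bound in case 2 follows from Theorem 3.4(b).

For the final display, the upper bound follows from Theorem 3.3 when $m\le n$, and is trivial otherwise. For the lower bound, use Theorem 3.4(a) when $\kappa$ exceeds a large constant depending on $\delta$. Otherwise use Theorem 3.4(b). If $\log(1/r)$ is at most a sufficiently small multiple of $\sqrt{\log n}$, its two error terms total at most half of its main term for large $n$.

**Step 2: The upper bound in case 2.** Here $r\to0$ and $\log m\sim\log n$. In the notation of A.2, the hypergeometric variable $Z$ has mean $(1+o(1))rm\to\infty$ and variance at most its mean. So $Z\le(1+o(1))rm$ with probability tending to one. For $z$ in this range, the second part of Theorem 3.1 and the concavity of $\mathcal I$ give, uniformly in $f$,
$$|p_{z+1}-p_z|\le\frac{\sqrt{2\log n}}m\big(\mathcal I(p_z)+o(1)\big).$$

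Fix $0<\epsilon<1-\delta$ and define $G_\epsilon(p)=\int_{1/2}^p(\mathcal I(y)+\epsilon)^{-1}dy$. Its derivative is bounded and uniformly continuous. Each step therefore changes $G_\epsilon(p_z)$ by at most $(1+o(1))\sqrt{2\log n}/m$. Summing over the steps confines $p_Z$, with probability tending to one, to an interval determined by $p_0$. Taking expectations and using (5), we get
$$\big|G_\epsilon(\mathbb Ef(X^*))-G_\epsilon(\mathbb Ef(X^{\rm test}))\big|\le\sqrt2\,\kappa_0+o(1). \tag{12}$$

Let $T$ be either statistic from Step 4 of A.3, and let $t$ be the unconditional $(1-\delta-\epsilon)$-quantile of $T^*$. By (1), (6) and Chebyshev's inequality, $\mathbb P(T^+<t)\le r/(4\epsilon^2)\to0$. The failure probability is thus at most $\mathbb P(T^{\rm test}>t)+o(1)$, while $\mathbb P(T^*>t)\le\delta+\epsilon$. By (12),
$$G_\epsilon(\limsup\mathrm{Err})\le G_\epsilon(\delta+\epsilon)+\sqrt2\,\kappa_0 .$$
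Letting $\epsilon\downarrow0$, so that $G_\epsilon\to\Phi^{-1}$, completes the proof. ∎

### A.6 Proof of Theorem 4.1

**Step 1: Necessity.** Suppose $\kappa$ is bounded away from zero along a subsequence. Apply (10) at an unconditional median $t$ of $R^*$. Then $\mathbb P(R^*>t)\le1/2$, whereas $\liminf\mathbb P(R_{\rm test}>t)>1/2$. Consistency fails for both schemes.

For sufficiency, Steps 2–4 extend Theorem 3.2 to sampling with replacement when $m\le n/2$. As before, we may assume uniform losses. Put $\Gamma=\gamma_m+2$.

**Step 2: The cost of tying two arguments.** Consider a nondecreasing $[0,1]$-valued function of at most $m$ independent uniforms. Let $\Delta_{ij}$ be the change in its mean when arguments $i$ and $j$ share one uniform value.

Fix a set $A$ of $s\ge2$ arguments. Integrate out the others and symmetrize, obtaining a function $\bar f$ on $\Sigma_s$. The average of $\Delta_{ij}$ over pairs in $A$ equals $\frac1{s-1}\sum_{j=2}^s(P_{s,j}\bar f-P_s\bar f)$. The two omitted facets each contribute at most 1 to the sum in Theorem 3.1. Hence
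$$\Big|\sum_{\{i,j\}\subset A}\Delta_{ij}\Big|\le\Gamma|A|/2. \tag{13}$$
For disjoint sets $A,B$ of size $d$, apply (13) to $A$, $B$ and $A\cup B$ to obtain
$$\Big|\sum_{i\in A,\,j\in B}\Delta_{ij}\Big|\le2\Gamma d. \tag{14}$$

**Step 3: Removing the ties.** Let $f$ be a batch risk with values in $[0,1]$, and let $N_j$ count the calibration points drawn exactly $j$ times. Given this profile $N$, the resample consists of groups carrying independent uniform values. Repeatedly split a largest group into two parts of sizes $a,b$ with $|a-b|\le1$, giving them independent values, until only singletons remain.

Smaller original groups are still intact at each split. After the split there are therefore at least $d=\min(N_a,N_b)+1$ groups of each of the two sizes, and at least $d+1$ if $a=b$. View $f$ as a function of the group values. By symmetry, $\Delta_{ij}$ depends only on the sizes of groups $i$ and $j$. By (14), or by (13) when $a=b$, the split changes the mean of $f$ by at most $2\Gamma/d$.

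An original group of size $j$ needs $j-1$ splits, all into parts of size at most $\lceil j/2\rceil$. Thus
$$|\mathbb Ef(X^*)-\mathbb Ef(X^{\rm test})|\le2\Gamma\sum_{j\ge2}(j-1)\sum_{b=1}^{\lceil j/2\rceil}\mathbb E\frac{N_j}{N_b+1}. \tag{15}$$

**Step 4: Averaging over profiles.** A profile has probability
$$\pi(N)=\frac{m!\,n!}{n^m\prod_{j\ge0}N_j!\,(j!)^{N_j}}.$$
If $N_j\ge1$, replace one group of size $j$ by one group of size $b$ and $j-b$ singletons. This defines an injective map $N\mapsto N'$. Writing $(x)_l$ for a falling factorial, we have, also when $b=1$,
$$\frac{N_j}{N_b+1}\,\pi(N)=\frac{b!}{j!}\,\frac{(N_1')_{j-b}}{(N_0)_{j-b}}\,\pi(N').$$
Each factor in $(N_1')_{j-b}$ is at most $m$. Each factor in $(N_0)_{j-b}$ exceeds $n-m$, because $N_0\ge n-m+j-1$. Summing over profiles gives
$$\mathbb E\frac{N_j}{N_b+1}\le\frac{b!}{j!}(2r)^{j-b}\le\frac{b!}{j!}\,2r .$$
The series $\sum_j(j-1)\sum_{b\le\lceil j/2\rceil}b!/j!$ converges, so (15) is at most $C\gamma_mr$.

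**Step 5: Uniform convergence.** For either scheme, combine the bias bound with (6). The resampling probability of any half-line then has mean absolute error at most $\xi=C\gamma_mr+\sqrt r/2$. Apply this to the open and closed half-lines at the $j/K$-quantiles of $R_{\rm test}$, $1\le j<K$. By monotonicity of distribution functions, the expected Kolmogorov distance is at most $2K\xi+1/K$. If $\kappa\to0$, then $\xi\to0$, and taking $K=\lceil\xi^{-1/2}\rceil$ proves the theorem. ∎
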